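\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}_2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\title{Uniform Consistency for Causal Functions:\\ A Short Proof via Ridge Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Singh, Xu, and Gretton that kernel ridge estimators of dose, heterogeneous, and incremental response curves converge uniformly at explicit rates. Existing proofs of the underlying regression rate show that the regularized empirical covariance dominates its population counterpart, up to a factor, in every direction. We dispense with that step. The weights that ridge regression places on the noise are the residuals from regressing the features on themselves, so they can be bounded by trying one competitor in the ridge objective. We recover every rate in the theorem under the original assumptions, with bounds valid at all sample sizes and confidence levels.
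\end{abstract}

\section{Introduction}

\subsection{Motivation}

A response curve records the mean outcome that a population would attain at each level of a treatment. When confounders are observed, the curve is an average of a regression function over a distribution of covariates. Singh, Xu, and Gretton \cite{sxg} estimate both the regression and the distribution in a reproducing kernel Hilbert space (RKHS), where the average becomes an inner product. Their main result \cite[Theorem 6.1]{sxg} bounds the error in $\sup$ norm by terms of order $n^{-(c-1)/\{2(c+1/b)\}}$, where $c$ measures smoothness and $b$ measures spectral decay.

Nearly all the work in that theorem lies in two rates for ridge regression. One concerns real outputs and is quoted from \cite{fs}. The other concerns outputs in an RKHS and is derived in \cite[Supplement I]{sxg} through five lemmas and two propositions, several of which appeal to \cite{fs,kiv}. Both rest on a Bernstein inequality for self adjoint operators, which justifies exchanging the inverse of the regularized empirical covariance for its population version.

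Our key observation is that no such exchange is needed. Given the design, the noise in the estimator is a weighted sum of independent terms. The weights are the residuals of a second ridge regression, in which the features predict themselves. Projection onto the leading eigenvectors is a candidate in that regression, and its objective value bounds the weights sharply enough to give the optimal rate.

\subsection{Contribution}

Conceptually, we remove the central step of earlier proofs, the comparison of two covariance operators. In its place is Lemma~\ref{lem:resid}, a deterministic inequality with a three line proof. A single proposition then covers the regression and the conditional mean embeddings. Its proof uses smoothness once and spectral decay once.

Technically, we quote no learning rate and no concentration inequality. Our one probabilistic lemma is a classical exponential moment bound for independent vectors, which we prove from convexity in a paragraph. The complete argument consists of the two lemmas in Section~\ref{sec:compare} together with Supplements~\ref{sec:proof} and~\ref{sec:ridge}.

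Statistically, nothing is lost. We keep the estimators, penalties, and assumptions of \cite{sxg}, including unbounded outcomes and the endpoint $b=1$, as well as the logarithmic dependence on the confidence level. The explicit bounds in \cite{sxg} require $n$ to exceed a threshold that depends on the confidence level. Ours hold for every $n\geq1$.

\section{Related work}

The closest argument is that of Smale and Zhou \cite{sz}, extended to conditional expectation operators in \cite{kiv}. We use their error decomposition. Their proof needs no comparison of covariances, but it does not benefit from spectral decay, so it gives only the rate for $b=1$.

The proofs that we know for $b>1$ descend from Caponnetto and De Vito \cite{cdv}. They include \cite{bm,fs} for real outputs and \cite{sxg,li22,li24} for outputs in a Hilbert space. Each compares the empirical and population covariances, as Section~\ref{sec:compare} explains. Mourtada and Rosasco \cite{mr} avoid that comparison by exchangeability and operator convexity. Their bound is on expected prediction error, whereas the causal theorem calls for a tail bound in RKHS norm. Kim and Wang \cite{kw} obtain guarantees for the dose response with a different, two stage estimator under different assumptions.

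Three further ingredients have precedents. Conditioning on the design to handle the noise is standard; see e.g.\ \cite{hkz}, where it is combined with matrix concentration. Splitting the features at a leading population eigenspace, and treating the remainder by scalar concentration, appears in kernel principal component analysis \cite{swck} and in bounds on the empirical effective dimension \cite{dv}. Lemma~\ref{lem:resid} is a variational form of that device. Lemma~\ref{lem:cosh} is a symmetrized variant of an inequality of Pinelis and Sakhanenko \cite{ps}; see also \cite{pinelis}. What we add is the proof that these ingredients alone deliver the optimal rate in RKHS norm, and with it the causal theorem.

\section{Causal functions}

We observe $n$ i.i.d.\ copies of an outcome $Y$, a treatment $D$, and covariates $X$ from a population $\pr$. Write $Y^{(d)}$ for the potential outcome at treatment level $d$.

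\begin{definition}[Causal functions]
The targets in \cite{sxg} are
\begin{enumerate}
\item the dose response $\theta_0^{ATE}(d)=\E\{Y^{(d)}\}$;
\item the dose response $\theta_0^{DS}(d)=\E_{\tilde{\pr}}\{Y^{(d)}\}$ of a second population $\tilde{\pr}$, from which we observe $\tilde n$ i.i.d.\ covariates $\tilde X_i$;
\item the conditional response $\theta_0^{ATT}(d,d')=\E\{Y^{(d')}\mid D=d\}$;
\item the heterogeneous response $\theta_0^{CATE}(d,v)=\E\{Y^{(d)}\mid V=v\}$, for which the covariates are written $(V,X)$.
\end{enumerate}
Each has an incremental version, in which the potential outcome is differentiated in its treatment level.
\end{definition}

Let $\gamma_0$ be the regression of $Y$ on treatment and covariates. As in \cite{sxg}, we assume selection on observables: no interference, conditional exchangeability, and overlap. For $\theta_0^{DS}$, the populations share the law of $Y$ given $(D,X)$, and $\tilde{\pr}(d,x)\ll\pr(d,x)$. Then $\E\{Y^{(d)}\mid D,X\}=\gamma_0(d,X)$, and iterated expectations give the classical formulas \cite{rr,robins}
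\begin{equation}\label{eq:id}
\begin{aligned}
\theta_0^{ATE}(d)&=\int\gamma_0(d,x)\,\mathrm{d}\pr(x), &
\theta_0^{ATT}(d,d')&=\int\gamma_0(d',x)\,\mathrm{d}\pr(x\mid d),\\
\theta_0^{DS}(d)&=\int\gamma_0(d,x)\,\mathrm{d}\tilde{\pr}(x), &
\theta_0^{CATE}(d,v)&=\int\gamma_0(d,v,x)\,\mathrm{d}\pr(x\mid v).
\end{aligned}
\end{equation}
The incremental versions integrate the derivative of $\gamma_0$ in its treatment argument instead \cite{am}. The causal assumptions play no further role.

\section{Algorithm}

\subsection{RKHS background}

Let $\cH_{\mathcal D},\cH_{\mathcal V},\cH_{\mathcal X}$ be RKHSs on the spaces $\mathcal D,\mathcal V,\mathcal X$ where $D,V,X$ take values. We write $\phi$ for each feature map. The regression is modelled in $\cH=\cH_{\mathcal D}\otimes\cH_{\mathcal X}$, or in $\cH=\cH_{\mathcal D}\otimes\cH_{\mathcal V}\otimes\cH_{\mathcal X}$ for $\theta_0^{CATE}$.

\begin{assumption}[Regularity]\label{as:reg}
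The spaces $\mathcal D,\mathcal V,\mathcal X$ are Polish, the kernels are continuous, and the feature maps are bounded in norm by $\kappa_d,\kappa_v,\kappa_x$. For incremental functions, $\mathcal D\subset\mathbb R$ is open, the treatment kernel has a continuous mixed derivative $\nabla_d\nabla_{d'}k_{\mathcal D}(d,d')$, and $\sup_d\|\nabla_d\phi(d)\|\leq\kappa_d'$.
\end{assumption}

A continuous mixed derivative makes $\phi$ differentiable in norm \cite[Lemma 4.34]{sc}, so the last condition is meaningful. The RKHSs are separable, since the features of a countable dense set span a dense subspace. We will not need the characteristic property assumed in \cite{sxg}.

For separable real Hilbert spaces $\cK$ and $\cG$, let $\cL(\cK,\cG)$ be the Hilbert space of Hilbert--Schmidt operators from $\cK$ to $\cG$. An unadorned norm of an operator is the Hilbert--Schmidt norm. The operator $z\otimes o$ maps $h$ to $z\langle o,h\rangle$ and has norm $\|z\|\|o\|$. The ridge regression of outputs $O_i\in\cK$ on features $Z_i\in\cG$ is
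\begin{equation}\label{eq:loss}
\hat F=\argmin_{F\in\cL(\cK,\cG)}\ \sum_{i=1}^n\|O_i-F^*Z_i\|^2+n\lambda\|F\|^2 .
\end{equation}
By the first order condition,
\begin{equation}\label{eq:form}
\hat F=(\hat T+\lambda)^{-1}\frac1n\sum_{i=1}^nZ_i\otimes O_i,\qquad \hat T=\frac1n\sum_{i=1}^nZ_i\otimes Z_i .
\end{equation}
Ordinary kernel ridge regression is the case $\cK=\mathbb R$, where $\cL(\mathbb R,\cG)=\cG$.

\subsection{Decoupled representation}

Suppose $\gamma_0\in\cH$. By the reproducing property, each integrand in \eqref{eq:id} has the form $\langle\gamma_0,\psi\otimes\phi(x)\rangle$. Bounded linear maps commute with integration, so
\begin{equation}\label{eq:rep}
\theta_0=\langle\gamma_0,\psi\otimes\mu\rangle,\qquad \mu=\int\phi(x)\,\mathrm{d}q(x),\qquad \|\mu\|\leq\kappa_x,
\end{equation}
where $\psi$ and $q$ are given below.
\begin{center}
\begin{tabular}{llll}
\toprule
Target & $\psi$ & $q$ & Estimator $\hat\mu$ of $\mu$\\
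\midrule
$\theta_0^{ATE}(d)$ & $\phi(d)$ & $\pr(x)$ & $n^{-1}\sum_i\phi(X_i)$\\
$\theta_0^{DS}(d)$ & $\phi(d)$ & $\tilde{\pr}(x)$ & $\tilde n^{-1}\sum_i\phi(\tilde X_i)$\\
$\theta_0^{ATT}(d,d')$ & $\phi(d')$ & $\pr(x\mid d)$ & $\hat E_1^*\phi(d)$\\
$\theta_0^{CATE}(d,v)$ & $\phi(d)\otimes\phi(v)$ & $\pr(x\mid v)$ & $\hat E_2^*\phi(v)$\\
\bottomrule
\end{tabular}
\end{center}
For an incremental function, the treatment feature in $\psi$ is replaced by its derivative. In all cases $\|\psi\|$ is bounded by a constant $\kappa_\psi$, uniformly in the arguments.

\begin{algorithm}[Estimators of \cite{sxg}]
Let $\hat\gamma$ be the ridge regression of $Y$ on the features of $\cH$, with penalty $\lambda$. Let $\hat E_1$ and $\hat E_2$ be the ridge regressions of $\phi(X)$ on $\phi(D)$ and on $\phi(V)$, with penalties $\lambda_1$ and $\lambda_2$. Set $\hat\theta=\langle\hat\gamma,\psi\otimes\hat\mu\rangle$.
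\end{algorithm}

The matrix formulas in \cite[Algorithm 4.1]{sxg} are these inner products written with Gram matrices.

\section{Comparison to proofs by covariance concentration}\label{sec:compare}

We now locate the point at which our proof leaves the earlier ones. Let $(Z_i,\epsilon_i)$ be i.i.d.\ with $Z_i$ bounded, and suppose $O_i=F_0^*Z_i+\epsilon_i$ for some $F_0\in\cL(\cK,\cG)$. Define
$$
T=\E(Z\otimes Z),\qquad M=\lambda(\hat T+\lambda)^{-1},\qquad B=\lambda(T+\lambda)^{-1}F_0 .
$$
The bias $B$ is deterministic. The operator $M$ depends only on the design $(Z_1,\dots,Z_n)$, and $\|M\|_{op}\leq1$.

\begin{lemma}[Error decomposition, after \cite{sz}]\label{lem:decomp}
We have
$$
\hat F-F_0=-B+\frac{MS_1+S_2}{n\lambda},\qquad S_1=n(\hat T-T)B,\qquad S_2=\sum_{i=1}^n(MZ_i)\otimes\epsilon_i .
$$
\end{lemma}

\begin{proof}
Substituting for $O_i$ in \eqref{eq:form} gives $\hat F-F_0=-MF_0+S_2/(n\lambda)$. Applying $(\hat T+\lambda)^{-1}$ to the identity $\lambda F_0=(\hat T+\lambda)B-(\hat T-T)B$ gives $MF_0=B-MS_1/(n\lambda)$.
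\end{proof}

Smale and Zhou discard $M$ from both random terms, and with it the benefit of spectral decay. Later proofs exchange $M$ for $\lambda(T+\lambda)^{-1}$, and must then control
\begin{equation}\label{eq:ratio}
\|(T+\lambda)^{1/2}(\hat T+\lambda)^{-1}(T+\lambda)^{1/2}\|_{op}\quad\text{or}\quad\|(\hat T+\lambda)^{-1}(T+\lambda)\|_{op}.
\end{equation}
They do so by concentrating a whitened version of $\hat T-T$, in operator norm \cite{fs,sxg,li22,li24} or Hilbert--Schmidt norm \cite{cdv,bm}, and then inverting. The inversion uses a Neumann series, which requires large $n$, or a second order expansion \cite{lgz}.

We never bound \eqref{eq:ratio}. We discard $M$ from $MS_1$, which is harmless because $S_1$ tests $\hat T-T$ against the single small element $B$. We keep $M$ in $S_2$, where it is constant given the design, and use the following fact.

\begin{lemma}[Noise weights are ridge residuals]\label{lem:resid}
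For every orthogonal projection $P$ on $\cG$ of rank at most $m$,
$$
\sum_{i=1}^n\|MZ_i\|^2\leq\sum_{i=1}^n\|Z_i-PZ_i\|^2+n\lambda m .
$$
\end{lemma}

\begin{proof}
Take $\cK=\cG$ and $O_i=Z_i$ in \eqref{eq:loss}. By \eqref{eq:form} the minimizer is $(\hat T+\lambda)^{-1}\hat T=I-M$, whose residuals are $MZ_i$. The left side is therefore at most the minimum of the objective. The right side is at least the objective at $F=P$, since $\|P\|^2\leq m$.
\end{proof}

This shortcut is specific to the RKHS norm under correct specification, which is the setting of the causal theorem. We make no claim about the weaker norms and misspecified models also treated in \cite{fs,li22,li24}.

\section{Uniform consistency}

\subsection{RKHS background}

Let $\cG$ be one of our RKHSs, and let $T$ be the covariance operator of its features under $\pr$. Write $\eta_1\geq\eta_2\geq\cdots$ for the positive eigenvalues of $T$, continued by zeros if there are finitely many. For $\eta_j>0$, let $e_j$ be corresponding orthonormal eigenvectors, so that $\varphi_j=\eta_j^{-1/2}e_j$ are the Mercer eigenfunctions. The space $\cG^c$ consists of the series $\sum_ja_j\varphi_j$ whose squared norm $\sum_ja_j^2/\eta_j^c$ is finite. The remaining assumptions of \cite{sxg} are as follows.

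\begin{assumption}[Regression]\label{as:gamma}
For some $c\in(1,2]$ and $b\geq1$, $\gamma_0\in\cH^c$ and $\eta_j(\cH)=O(j^{-b})$. There are $\sigma,\tau>0$ such that, given treatment and covariates, the $k$th absolute moment of the regression error is almost surely at most $k!\,\sigma^2\tau^{k-2}/2$ for all $k\geq2$.
\end{assumption}

Put $(W_1,\cG_1)=(D,\cH_{\mathcal D})$ and $(W_2,\cG_2)=(V,\cH_{\mathcal V})$.

\begin{assumption}[Conditional mean embedding $\ell$]\label{as:op}
For some $c_\ell\in(1,2]$ and $b_\ell\geq1$, the operator $E_\ell:f\mapsto\E\{f(X)\mid W_\ell=\cdot\}$ belongs to $\cL(\cH_{\mathcal X},\cG_\ell^{c_\ell})$, and $\eta_j(\cG_\ell)=O(j^{-b_\ell})$.
\end{assumption}

Conditional means and distributions, including those in \eqref{eq:id}, refer to the versions in these assumptions.

\subsection{Finite sample rates}

\begin{theorem}[Uniform consistency; cf.\ Theorem 6.1 of \cite{sxg}]\label{thm:main}
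Suppose the causal functions are identified as in \eqref{eq:id}, and Assumptions~\ref{as:reg} and~\ref{as:gamma} hold. Take $\lambda=n^{-1/(c+1/b)}$ and $\lambda_\ell=n^{-1/(c_\ell+1/b_\ell)}$, and write
$$
r=n^{-(c-1)/\{2(c+1/b)\}},\qquad r_\ell=n^{-(c_\ell-1)/\{2(c_\ell+1/b_\ell)\}},\qquad t=\log(4/\delta).
$$
There is a constant $C$ such that, for all $n,\tilde n\geq1$ and $\delta\in(0,1)$, each bound below holds with probability at least $1-2\delta$.
\begin{enumerate}
\item $\|\hat\theta^{ATE}-\theta_0^{ATE}\|_\infty\leq Ctr$ and $\|\hat\theta^{DS}-\theta_0^{DS}\|_\infty\leq Ct(r+\tilde n^{-1/2})$.
\item Under Assumption~\ref{as:op} with $\ell=1$, $\|\hat\theta^{ATT}-\theta_0^{ATT}\|_\infty\leq Ct(r+r_1+trr_1)$.
\item Under Assumption~\ref{as:op} with $\ell=2$, $\|\hat\theta^{CATE}-\theta_0^{CATE}\|_\infty\leq Ct(r+r_2+trr_2)$.
\end{enumerate}
The same bounds hold for the incremental functions.
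\end{theorem}

At a fixed confidence level these are the rates $O(r)$, $O(r+\tilde n^{-1/2})$, and $O(r+r_\ell)$ stated in \cite{sxg}. The lower order product $t^2rr_\ell$ is also present in the explicit bounds of \cite[Supplement H]{sxg}. Supplement~\ref{sec:proof} deduces the theorem from one ridge regression rate, which Supplement~\ref{sec:ridge} proves.

\begin{remark}[Where the rate comes from]
Smoothness makes $\|B\|$ of order $\lambda^{(c-1)/2}$. The second moment of $S_1$ is of order $n\lambda$. By Lemma~\ref{lem:resid}, that of $S_2$ is of order $n(\lambda m+\sum_{j>m}\eta_j)$, which becomes $n\lambda^{1-1/b}$ at $m\approx\lambda^{-1/b}$. The error in Lemma~\ref{lem:decomp} is thus of order $\lambda^{(c-1)/2}+(n\lambda^{1+1/b})^{-1/2}=2r$. The proof is this calculation with $\cosh$ in place of the square.
\end{remark}

\appendix

\section{Uniform consistency proof}\label{sec:proof}

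In this supplement, we (i) restate smoothness and spectral decay in the form we use; (ii) give a moment inequality and the ridge regression rate; and (iii) deduce Theorem~\ref{thm:main}. Throughout, $t=\log(4/\delta)>1$.

\subsection{Assumptions revisited}

The operator $T^{(c-1)/2}$ carries the orthonormal system $(e_j)$ to the orthonormal basis $(\eta_j^{c/2}\varphi_j)$ of $\cG^c$. Hence every $F_0\in\cL(\cK,\cG^c)$ can be written as
\begin{equation}\label{eq:source}
F_0=T^{(c-1)/2}G,\qquad G\in\cL(\cK,\cG).
\end{equation}
If $\eta_j=O(j^{-b})$, then there is a constant $C_0$ with
\begin{equation}\label{eq:decay}
\sum_{j>m}\eta_j\leq C_0m^{1-b}\qquad(m\geq1).
\end{equation}
For $b>1$, compare the sum with an integral. For $b=1$, use $\sum_j\eta_j=\E\|Z\|^2<\infty$.

\subsection{Lemmas}

\begin{lemma}[Sums of independent vectors; cf.\ \cite{ps}]\label{lem:cosh}
If $\xi_1,\dots,\xi_n$ are independent integrable elements of a separable Hilbert space, then
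$$
\E\cosh\Big\|\sum_{i=1}^n(\xi_i-\E\xi_i)\Big\|\leq\prod_{i=1}^n\E\cosh(2\|\xi_i\|).
$$
\end{lemma}

\begin{proof}
The function $s\mapsto\cosh s^{1/2}=\sum_ks^k/(2k)!$ is convex on $[0,\infty)$. The two numbers $\|x\pm y\|^2$ lie between the two numbers $(\|x\|\pm\|y\|)^2$ and have the same midpoint. Therefore
$$
\cosh\|x+y\|+\cosh\|x-y\|\leq\cosh(\|x\|+\|y\|)+\cosh(\|x\|-\|y\|)=2\cosh\|x\|\cosh\|y\| .
$$
So $\E\cosh\|x+\zeta\|\leq\cosh\|x\|\,\E\cosh\|\zeta\|$ whenever $\zeta$ has a symmetric law. Let $(\xi_i')$ be an independent copy of $(\xi_i)$. Use Jensen's inequality, then apply this bound to one summand at a time:
$$
\E\cosh\Big\|\sum_i(\xi_i-\E\xi_i)\Big\|\leq\E\cosh\Big\|\sum_i(\xi_i-\xi_i')\Big\|\leq\prod_i\E\cosh\|\xi_i-\xi_i'\| .
$$
Finally, $2\cosh\|\xi_i-\xi_i'\|\leq\cosh(2\|\xi_i\|)+\cosh(2\|\xi_i'\|)$ by the triangle inequality and convexity.
\end{proof}

We use the lemma with three scalar bounds, each evident from a power series. For $u\in[0,1]$ and $s\in\mathbb R$,
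\begin{equation}\label{eq:scalar}
\cosh u\leq1+u^2,\qquad \cosh(us)\leq1+u^2(\cosh s-1),\qquad e^u\leq1+2u .
\end{equation}
Markov's inequality turns moments into tails:
\begin{equation}\label{eq:tail}
\E\cosh U\leq e\quad\Longrightarrow\quad\pr(U>2t)\leq2e^{1-2t}\leq2e^{-t}=\delta/2 .
\end{equation}

\begin{proposition}[Ridge regression rate]\label{prop:ridge}
In the model of Section~\ref{sec:compare}, suppose that for some $\kappa\geq1$ and $L>0$, almost surely
$$
\|Z\|\leq\kappa,\qquad\E(\epsilon\mid Z)=0,\qquad\E\{\cosh(\|\epsilon\|/L)\mid Z\}\leq2 .
$$
Suppose \eqref{eq:source} and \eqref{eq:decay} hold with $c\in(1,2]$ and $b\geq1$, and take $\lambda=n^{-1/(c+1/b)}$. Then for all $n\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\|\hat F-F_0\|\leq(\|G\|+4At)\,n^{-(c-1)/\{2(c+1/b)\}},
$$
where $A=\max\{2\kappa^2\|F_0\|,\ 2\kappa L,\ 3L(1+C_0)^{1/2}\}$.
\end{proposition}

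Supplement~\ref{sec:ridge} gives the proof.

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound $\hat\gamma-\gamma_0$ and $\hat\mu-\mu$, then combine the bounds. The constant $C$ may change from line to line.
\begin{enumerate}
\item Regression. Let $\cG=\cH$, $\cK=\mathbb R$, $F_0=\gamma_0$, and $L=2\max(\sigma,\tau)$. The moment condition gives $\E\{\cosh(|\epsilon|/L)\mid Z\}\leq1+\frac12\sum_{k\geq1}4^{-k}\leq2$. By Proposition~\ref{prop:ridge}, $\|\hat\gamma-\gamma_0\|\leq Ctr$ with probability at least $1-\delta$.

\item Conditional embeddings. Let $\mu$ be the embedding of $\pr(x\mid W_\ell=w)$. For all $f\in\cH_{\mathcal X}$ we have $\langle f,\mu\rangle=(E_\ell f)(w)=\langle f,E_\ell^*\phi(w)\rangle$, so $\mu=E_\ell^*\phi(w)$. Take $Z=\phi(W_\ell)$, $O=\phi(X)$, and $F_0=E_\ell$. The noise is conditionally centered and has norm at most $L=2\kappa_x$, and $\cosh1\leq2$. By Proposition~\ref{prop:ridge}, with probability at least $1-\delta$, simultaneously for all $w$,
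$$
\|\hat\mu-\mu\|\leq\|\hat E_\ell-E_\ell\|\,\|\phi(w)\|\leq Ctr_\ell .
$$
On this event $\|\hat\mu\|\leq\kappa_x+Ctr_\ell$.

\item Unconditional embeddings. With $\xi_i=\phi(X_i)/(2\kappa_xn^{1/2})$, the product in Lemma~\ref{lem:cosh} is at most $(1+1/n)^n\leq e$. By \eqref{eq:tail}, $\|\hat\mu-\mu\|\leq4\kappa_xtn^{-1/2}\leq4\kappa_xtr$ with probability at least $1-\delta$. For the second population the bound is $4\kappa_xt\tilde n^{-1/2}$. In both cases $\|\hat\mu\|\leq\kappa_x$.

\item Causal functions. By \eqref{eq:rep} and the Cauchy--Schwarz inequality, at every argument,
\begin{align*}
|\hat\theta-\theta_0|&=|\langle\hat\gamma-\gamma_0,\psi\otimes\hat\mu\rangle+\langle\gamma_0,\psi\otimes(\hat\mu-\mu)\rangle|\\
&\leq\kappa_\psi\big(\|\hat\gamma-\gamma_0\|\,\|\hat\mu\|+\|\gamma_0\|\,\|\hat\mu-\mu\|\big).
\end{align*}
Insert step 1 and either step 2 or step 3. The two events do not depend on the argument, so a union bound gives each claim. Incremental functions differ only in the value of $\kappa_\psi$. \qedhere
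\end{enumerate}
\end{proof}

\section{Ridge regression proof}\label{sec:ridge}

In this supplement, we prove Proposition~\ref{prop:ridge} by bounding the three terms in Lemma~\ref{lem:decomp}. The target rate is $r=\lambda^{(c-1)/2}$, so the target size of $S_1$ and $S_2$ is $\alpha=n\lambda r$. Since $n=\lambda^{-c-1/b}$ and $\lambda\leq1$,
\begin{equation}\label{eq:alpha}
\alpha^2=n\lambda^{1-1/b}\geq n\lambda\geq1 .
\end{equation}

\subsection{Bias}

For $a\in[0,1]$ and $\eta\geq0$ we have $\eta^a\lambda^{1-a}\leq\eta+\lambda$, so $\|\lambda T^a(T+\lambda)^{-1}\|_{op}\leq\lambda^a$. Taking $a=(c-1)/2$ with \eqref{eq:source}, then $a=0$, then $a=1/2$, we obtain
\begin{equation}\label{eq:bias}
\|B\|\leq r\|G\|,\qquad\|B\|\leq\|F_0\|,\qquad\E\|B^*Z\|^2=\|T^{1/2}B\|^2\leq\lambda\|F_0\|^2 .
\end{equation}

\subsection{Variance}

Put $U_k=\|S_k\|/(A\alpha)$. We show that $\E\cosh U_k\leq e$ for $k=1,2$.

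\textbf{Design term.} Let $\xi_i=Z_i\otimes(B^*Z_i)/(A\alpha)$, so that $U_1=\|\sum_i(\xi_i-\E\xi_i)\|$. By \eqref{eq:alpha}, \eqref{eq:bias}, and the choice of $A$, the variables $u_i=2\|\xi_i\|$ satisfy
$$
u_i\leq\frac{2\kappa^2\|F_0\|}{A\alpha}\leq1,\qquad\sum_i\E u_i^2\leq\frac{4\kappa^2\|F_0\|^2}{A^2}\cdot\frac{n\lambda}{\alpha^2}\leq1 .
$$
Lemma~\ref{lem:cosh} and the first bound in \eqref{eq:scalar} give $\E\cosh U_1\leq\prod_i(1+\E u_i^2)\leq e$.

\textbf{Noise term.} Given the design, the elements $\xi_i=(MZ_i)\otimes\epsilon_i/(A\alpha)$ are independent and centered, and $U_2=\|\sum_i\xi_i\|$. Put $\beta=2L/(A\alpha)$, so that $\beta\kappa\leq1$. Then $2\|\xi_i\|=\beta\|MZ_i\|\cdot\|\epsilon_i\|/L$, where $\beta\|MZ_i\|\leq1$. Let $m=\lceil\lambda^{-1/b}\rceil$, and let $P$ project onto the span of the eigenvectors $e_j$ of $T$ with $j\leq m$. Lemma~\ref{lem:cosh}, the second bound in \eqref{eq:scalar}, and Lemma~\ref{lem:resid} give
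$$
\E(\cosh U_2\mid Z_1,\dots,Z_n)\leq\prod_i\big(1+\beta^2\|MZ_i\|^2\big)\leq\exp\Big(\beta^2n\lambda m+\sum_i\beta^2\|Z_i-PZ_i\|^2\Big).
$$
The variables $\beta^2\|Z_i-PZ_i\|^2$ are independent, lie in $[0,1]$, and have mean $\beta^2\sum_{j>m}\eta_j$. By the third bound in \eqref{eq:scalar} and by \eqref{eq:decay},
$$
\E\cosh U_2\leq\exp\{\beta^2n(\lambda m+2C_0m^{1-b})\}.
$$
Since $\lambda^{-1/b}\leq m\leq2\lambda^{-1/b}$, the exponent is at most $2(1+C_0)\beta^2n\lambda^{1-1/b}$. By \eqref{eq:alpha} this equals $8(1+C_0)L^2/A^2$, which is less than one.

\subsection{Collecting results}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
By \eqref{eq:tail}, with probability at least $1-\delta$, both $U_1$ and $U_2$ are at most $2t$. On that event, Lemma~\ref{lem:decomp}, \eqref{eq:bias}, and $\|M\|_{op}\leq1$ give
\[
\|\hat F-F_0\|\leq r\|G\|+\frac{A\alpha(U_1+U_2)}{n\lambda}\leq(\|G\|+4At)\,r. \qedhere
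\]
\end{proof}

\end{document}
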